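# On the Smoothed Complexity of Discrete Feature Selection with Arbitrary Features and Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Peña and Nilsson showed that finding the best k out of n discrete features can require an exhaustive search. They also asked for a data efficient forward method that finds the minimal feature subset of minimal Bayes risk. We study both problems after a random tilt, which slightly reweights the values of each feature and leaves the posterior distribution of the class unchanged. We treat k, the number of values per variable, the width of the tilt and the accuracy parameters as constants. For every β > 0, we give an algorithm that uses $O(\log n)$ instances and $O(n^{1+\beta})$ time. For every joint distribution and every set S of k features chosen before the tilt, it returns with probability at least 1 − η a set of O(1) features whose Bayes risk exceeds that of S by at most ε. Nothing is assumed about the dependencies among the features or about the class. Under quantitative positivity and margin assumptions, a minimal-optimal subset of size at most k is recovered exactly at the same cost, even if the Markov boundary contains every feature. The hidden constants are very large and not explicit.

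**Index Terms**—Feature evaluation and selection, Smoothed analysis, Agnostic learning, Bayes risk.

## 1 Introduction

Peña and Nilsson [15] studied two feature selection problems. The k-optimal problem asks for k features of smallest Bayes risk. Strengthening [6], they showed that the Bayes risks of the feature subsets can come in any monotone order, so that a search guided by these risks must be exhaustive. The minimal-optimal problem asks for the smallest subset $S^*$ that has the Bayes risk of all the features. They solved it by backward methods, which must estimate risks in dimension n. They left open which assumptions allow a forward method that is efficient in both time and data.

Some assumption seems necessary, because both problems contain the learning of sparse parities with noise, for which the best known algorithms take time $n^{\Omega(k)}$ [18]. In this paper, we make an assumption in the spirit of smoothed analysis [17]. An adversary chooses any joint distribution. The values of each feature are then reweighted by independent random factors close to one. We call this a random tilt. It does not change the posterior distribution of the class, the Bayes classifier or $S^*$.

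Our main result is Theorem 7, in Section 4. Let k, the number of values per variable, the width of the tilt and the accuracy be constants. Then, $O(\log n)$ instances and almost linear time suffice to select O(1) features that classify nearly as well as any given k features. The given features must be chosen before the tilt, and the selected set may be larger than k. No other condition is imposed on the distribution. To our knowledge, earlier guarantees under a random tilt require either independent features [11], or a Markov random field together with a class that is determined by few features [4].

In Section 5, we deduce that $S^*$ can be recovered exactly at the same cost, if $|S^*|\le k$ and the two assumptions of [15] hold with constant bounds. This answers the question of [15] in the smoothed setting.

The difficulty is the following. When the features are independent, only O(1) of them can be noticeably correlated with the class. When they are dependent, all of them can. One must then adjust for features chosen from the data. This choice depends on the tilt, and so it may cancel the very signal that the tilt created. Section 3 builds a screening procedure that prevents this. It may discard a useful feature, but only after finding others that replace it. Section 4 turns the procedure into a learner whose output hardly depends on the tilt, which is what allows us to boost it. Section 6 discusses the limits of the results.

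## 2 Preliminaries

Let $X=(X_1,\ldots,X_n)$ be the features and Y the class, with $n\ge\max\{k,2\}$. All sample spaces are contained in $\{0,\ldots,q-1\}$. Upper-case letters denote sets of features, and $\neg X_i$ denotes $X\setminus X_i$. A cell of $A\subseteq X$ is an event that specifies the state of A. For a distribution p over (X, Y) and a real array $\theta=(\theta_{j,v})$, let

$$p_\theta(x,y)\propto p(x,y)\exp\Big(\sum_j\theta_{j,x_j}\Big).$$

In a random tilt of width $\sigma\in(0,1]$, the $\theta_{j,v}$ are independent and uniform on $[0,\sigma]$. The algorithm receives independent instances from $p_\theta$ and knows neither p nor θ. We write $E_\theta$, $\|\cdot\|_\theta$ and $R_\theta(A)$ for the expectation, the $L^2$ norm and the Bayes risk of A under $p_\theta$. Arithmetic operations have unit cost.

In Sections 3 and 4, S is a set of k features that the algorithm does not know. We condition on the coordinates of θ outside S and absorb them into p. Thus, $p_0=p$ and θ is uniform on $\Theta=[0,\sigma]^{kq}$. The conditional distribution given a cell of S does not depend on θ. Moreover, $p_\theta/p_0$ lies between $1/\rho$ and $\rho=e^{k\sigma}$ for $\theta\in\Theta$.

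An object is *fixed* if it depends neither on θ nor on the data. A *target* is a fixed function V of (X, Y) with $|V|\le1$. A *constant* may depend on k, q, σ, β and the parameters of the statement at hand, but never on n, p, S or V.

For a distribution μ and a function u of X, let

$$J_\mu(u)=E_\mu[2Vu-u^2]=E_\mu[V^2]-E_\mu[(V-u)^2]\le 1.$$

We write $J_\theta$ when $\mu=p_\theta$. Note that

$$J_\mu(h)-J_\mu(u)=2E_\mu[(V-u)(h-u)]-E_\mu[(h-u)^2].\tag{1}$$

A *term* of order d is the indicator of a cell of d features. Let $\mathcal W(P,d)$ be the set of terms of order at most d over $P\subseteq X$, including the constant 1. For $B\ge1$, the *class* $\mathcal F(P,d,B)$ consists of the sums $\sum_{w\in\mathcal W(P,d)}b_ww$ with $\sum|b_w|\le B$. For a class $\mathcal F$ and $A\subseteq S$, let $\mathcal F^A$ consist of the functions that agree on each cell of A with some member of $\mathcal F$. Let

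$$G_\theta(\mathcal F,A)=\max_{u\in\mathcal F^A}J_\theta(u)\in[0,1],\qquad G_\theta(\mathcal F)=G_\theta(\mathcal F,\emptyset).$$

We say that $\mathcal F'$ *ε-replaces* $X_i\in S$ over $\mathcal F$ if

$$G_\theta(\mathcal F',A)\ge G_\theta(\mathcal F,A\cup X_i)-\varepsilon\quad\text{for all }\theta\in\Theta\text{ and }A\subseteq S\setminus X_i.$$

An *input* is a random list of pairs $(x,\hat v)$ with $|\hat v|\le1$. We write $\widehat E$ for averages over the list, with $\hat v$ in place of V. The input is *N-accurate* if, with probability at least $1-1/N$, the averages $\widehat E[w]$ and $\widehat E[Vw]$ are within $1/N$ of $E_\theta[w]$ and $E_\theta[Vw]$ for all terms w of order at most N.

We fit functions by the Frank-Wolfe method, started at 0 with step sizes $2/(t+2)$. On $\mathcal F(P,d,B)$, each step moves towards $\pm Bw$ for one term w. By [10, Theorem 2], for any μ and $\xi\in(0,1/2]$, one of the first $O(B^2/\xi)$ iterates u satisfies

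$$E_\mu[(V-u)(h-u)]\le\xi\quad\text{for all }h\in\mathcal F(P,d,B).\tag{2}$$

By Equation 1, this u maximizes $J_\mu$ over the class up to $2\xi$. Taking $h=\pm Bw$ and using $(V-u)u\le1/4$, we also get

$$|E_\mu[(V-u)w]|\le1/B\quad\text{for all }w\in\mathcal W(P,d).\tag{3}$$

Let $\mathrm{Fit}(P,d,B,\xi)$ denote the first such iterate for the empirical distribution of the input.

Finally, a *chain* is a sequence $C_1\subseteq\cdots\subseteq C_N$ of random sets of features. It is *N-coherent* if there are fixed sets $\bar C_1\subseteq\cdots\subseteq\bar C_N$, called its *envelope*, such that:

- (C1) With probability at least $1-1/N$, $C_a\subseteq\bar C_a$ for all a.
- (C2) $\Pr(X_j\notin C_{a+1})\le1/N$ for all $a<N$ and $X_j\in\bar C_a$.

Roughly, a feature that can be selected at one level under some tilt is selected at the next level under most tilts. Truncating an N-coherent chain to length $N'$ gives an $N'$-coherent chain. We truncate without further mention.

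## 3 On Screening and Replacing Features

In this section, we construct the screening procedure. We first prove three auxiliary theorems.

For a fixed finite set of terms $\mathcal U$, a number $\lambda>0$ and $\theta\in\mathbb R^{kq}$, the *ridge fit* $u_\theta=\sum_{w\in\mathcal U}b_ww$ maximizes $J_\theta(u)-\lambda\sum b_w^2$. Comparison with $u=0$ and the normal equations give

$$\lambda\sum b_w^2\le1,\qquad E_\theta[(V-u_\theta)u_\theta]=\lambda\sum b_w^2\ge0.\tag{4}$$

The theorem below says that a residual correlation that is large under some tilt is rarely tiny under the random tilt. The bound does not depend on $\mathcal U$ or λ.

**Theorem 1:** For all $\Lambda\ge\sigma$ and $\tau,\eta>0$, there is a constant $\tau'>0$ with the following property. Let $u_\theta$ be any ridge fit, let f be a fixed function with $|f|\le1$, and let $F(\theta)=E_\theta[f\,(V-u_\theta)]$. If $|F|\ge\tau$ somewhere in $[0,\Lambda]^{kq}$, then $\Pr(|F(\theta)|\le\tau')\le\eta$.

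*Proof:* Let Ω be the set of $z\in\mathbb C^{kq}$ whose coordinates have imaginary parts in $(-1/k,1/k)$. Let $\omega=\exp(\sum_{X_j\in S}z_{j,X_j})$. Then, $|\arg\omega|<1$ and so $\mathrm{Re}\,\omega\ge|\omega|/2$. Consider the linear system

$$E_0[\omega\,w(V-u)]=\lambda E_0[\omega]\,b_w\quad(w\in\mathcal U),\qquad u=\sum b_ww.$$

For real z, these are the normal equations. Multiply by $\overline{b_w}$, sum over w, take real parts and divide by $E_0|\omega|$. With $E'=E_{\mathrm{Re}\,z}$, this gives

$$\tfrac12\Big(E'|u|^2+\lambda\sum|b_w|^2\Big)\le E'|Vu|.$$

Applying this with $V=0$ shows that the system is nonsingular, so its solution is holomorphic on Ω. The inequality also gives $E'|u|^2\le4$. Hence, $F(z)=E_0[\omega f(V-u)]/E_0[\omega]$ is a holomorphic extension of F with $|F|\le2(1+2)=6$.

Assume that no $\tau'$ works. Then, there are such functions $F_1,F_2,\ldots$, each reaching τ in absolute value on $[0,\Lambda]^{kq}$, with $\Pr(|F_t(\theta)|\le1/t)>\eta$. By Montel's theorem, a subsequence converges uniformly on compact subsets of Ω. The limit reaches τ on $[0,\Lambda]^{kq}$ and vanishes on a subset of Θ of probability at least η. This is impossible, because the real zeros of a nonzero analytic function have measure zero. □

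Theorem 1 is a qualitative form of the propagation of smallness for analytic functions, e.g. [19]. Its use comes from the next theorem, which exploits that a large tilt imitates conditioning.

**Theorem 2:** For all $B\ge1$ and $\varepsilon\in(0,1)$, there are constants $\Lambda\ge\sigma$ and $\tau>0$ with the following property. Let $X_i\in S$ and let $\mathcal F'$ be a class. Assume that, for every $\theta'\in[0,\Lambda]^{kq}$, some $u\in\mathcal F'$ satisfies $E_{\theta'}[(V-u)u]\ge0$ and

$$|E_{\theta'}[1_{\{X_i=v\}}\,w\,(V-u)]|\le\tau\quad\text{for all }v\text{ and }w\in\mathcal W(P,d).$$

Then, $\mathcal F'$ ε-replaces $X_i$ over $\mathcal F=\mathcal F(P,d,B)$.

*Proof:* Take $\theta\in\Theta$, $A\subseteq S\setminus X_i$ and a member of $\mathcal F^{A\cup X_i}$. On a cell c of A, this member equals $h=\sum_v1_{\{X_i=v\}}h_v$ for some $h_v\in\mathcal F$. The cells with $p_\theta(c)<\kappa=\varepsilon/(2q^k)$ have total probability at most $\varepsilon/2$. On them we use $0\in\mathcal F'$, which loses at most $\varepsilon/2$ in total.

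For any other cell c, let $\mu=p_\theta(\cdot\,|\,c)$. Obtain $\theta'$ by adding $\Lambda-\sigma$ to the coordinates of θ that correspond to the values specified by c. Then, $p_{\theta'}=(1-\alpha)\mu+\alpha\mu'$ for some distribution $\mu'$ and some $\alpha\le e^{\sigma-\Lambda}/\kappa$. Let u be given by the assumption. By Equation 1,

$$J_{\theta'}(h)-J_{\theta'}(u)\le2E_{\theta'}[(V-u)h]\le2qB\tau.$$

Since $|h|\le B$, we have $J_{\mu'}(h)\ge-3B^2$, whereas $J_{\mu'}(u)\le1$. Therefore,

$$(1-\alpha)\big(J_\mu(h)-J_\mu(u)\big)\le2qB\tau+4B^2\alpha.$$

For Λ large and τ small, it follows that $J_\mu(h)-J_\mu(u)\le\varepsilon/2$. Summing over the cells completes the proof. □

The third auxiliary theorem shows that fitting over a coherent chain is almost as good as fitting over its envelope.

**Theorem 3:** Let $B\ge1$ and $\xi\in(0,1/2]$.

(a) There is a constant $s(B,\xi)\ge1$ such that every fixed class $\mathcal F=\mathcal F(P,d,B)$ has a fixed set $\mathcal U\subseteq\mathcal W(P,d)$ of at most $s(B,\xi)$ terms with this property: For each $\theta\in\Theta$, some $u=\sum_{w\in\mathcal U}b_ww$ with $\sum|b_w|\le B$ has $J_\theta(u)\ge G_\theta(\mathcal F)-\xi$.

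(b) For all d, m, $B'\ge B$ and $\eta>0$, there is a constant $N>m$ such that the following holds. If the input is N-accurate and the chain Q is N-coherent then, with probability at least $1-\eta$, the function $\hat u=\mathrm{Fit}(Q_{m+1},d,B',\xi)$ satisfies

$$\hat u\in\mathcal F(\bar Q_{m+1},d,B'),\qquad J_\theta(\hat u)\ge G_\theta(\mathcal F(\bar Q_m,d,B))-4\xi.$$

*Proof:* For $u\in\mathcal F$, we have $|2Vu-u^2|\le3B^2$. Thus, there is a net of Θ of constant size such that moving θ to its nearest net point changes every $J_\theta(u)$ by at most $\xi/4$. Run the Frank-Wolfe method with accuracy $\xi/4$ at each net point, and let $\mathcal U$ collect the terms used. This proves (a).

For (b), apply (a) to $\mathcal F(\bar Q_m,d,B)$. By (C1), (C2) and accuracy, the following three events hold together with probability at least $1-(d\,s(B,\xi)+2)/N$:

- $Q_{m+1}\subseteq\bar Q_{m+1}$.
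- All features occurring in $\mathcal U$ belong to $Q_{m+1}$.
- The empirical version of J is within $3B'^2/N$ of $J_\theta$ on $\mathcal F(X,d,B')$, provided that $N\ge2d$.

On these events, $\hat u$ loses at most $2\xi+6B'^2/N$ against the function given by (a). Take N large. □

Table 1 shows one *round* of screening. It receives a chain P of features already retained, a chain C of candidates and a set H. It adds the candidates in H to P and fits the target on the result. It keeps a candidate if its product with some term over P is correlated with the residual.

TABLE 1
One round of screening

```
1  Q_m = P_m ∪ (C_m ∩ H) for all m
2  emit the chain P' = (Q_{m*}, Q_{m*+1}, ...) and the number B' = B_{m*}
3  for m = N', ..., m* − 1 do
4    û = Fit(Q_{m+1}, d + 1, B_{m+1}, ξ)
5    for a = 1, ..., N' do
6      C'_a = { X_j ∈ C_a : |Ê[1{X_j = v} w (V − û)]| > 2 τ_a
                            for some v and some w ∈ W(P_a, d) }
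7    produce the chain C' = (C'_1, ..., C'_{N'})
```

Given envelopes of P and C, we set $\bar Q_m=\bar P_m\cup(\bar C_m\cap H)$. If H is fixed and P and C are N-coherent, then Q is $\lfloor N/2\rfloor$-coherent with this envelope.

**Theorem 4:** For all $d\ge0$, $B\ge1$, $\varepsilon\in(0,1)$ and $N'\ge2$, the constants in Table 1 can be chosen, with $m^*>N'$ and $B'\ge B$, so that:

(a) For any input, every chain $C'$ produced is disjoint from H.

(b) There is a constant $N^*\ge m^*$ with the following property. Assume that H is fixed, the input is $N^*$-accurate, and P and C are $N^*$-coherent. Then, for some fixed m, the chain $C'$ is $N'$-coherent. Moreover, $\mathcal F(\bar Q_{m^*},d+1,B')$ ε-replaces over $\mathcal F(\bar P_1,d,B)$ every feature of S that lies in $\bar C_1\setminus\bar C'_1$.

*Proof:* Take Λ and $\tau_1=\min\{\tau,1\}$ from Theorem 2. Given $\tau_a$, take $\tau'$ from Theorem 1 with parameters $(\Lambda,\tau_a,1/(3N'))$, and let $\tau_{a+1}=\min\{\tau_a,\tau'/3\}$. Let

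$$\tau_*=\tau_{N'},\qquad\xi=(\tau_*/8)^2,\qquad m^*=N'+\lceil6N'/\xi\rceil,$$

$$B_{N'}=\max\{B,1/\tau_*\},\qquad B_{m+1}=B_m\sqrt{s(B_m,\xi)/\xi}.$$

If $X_j\in C_a\cap H$ and $w\in\mathcal W(P_a,d)$, then $1_{\{X_j=v\}}w$ is zero or belongs to $\mathcal W(Q_{m+1},d+1)$. By Equation 3, its empirical correlation with the residual is at most $1/B_{m+1}\le\tau_*$ in absolute value. This proves (a).

For (b), we first show that one of the fits is close to a ridge fit on fixed terms. Let $\mathcal F_m=\mathcal F(\bar Q_m,d+1,B_m)$. The numbers $G_\theta(\mathcal F_m)$ are nondecreasing in m and lie in [0, 1]. Hence, for some fixed m in the range of line 3, the mean over θ of $G_\theta(\mathcal F_{m+1})-G_\theta(\mathcal F_m)$ is at most $\xi/(6N')$. By Markov's inequality,

$$G_\theta(\mathcal F_{m+1})-G_\theta(\mathcal F_m)\le\xi\tag{5}$$

with probability at least $1-1/(6N')$.

Take $\mathcal U$ from Theorem 3(a) for $\mathcal F_m$, and let $u_\theta$ be the ridge fit on $\mathcal U$ with $\lambda=\xi/B_m^2$. Then, $J_\theta(u_\theta)\ge G_\theta(\mathcal F_m)-2\xi$ for $\theta\in\Theta$. By Equation 4 and the Cauchy-Schwarz inequality, $u_\theta\in\mathcal F_{m+1}$ for every real θ.

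Let $\mathcal E$ be the event that Equation 5 holds, the conclusion of Theorem 3(b) holds for $\hat u$, the input averages are accurate, and P and C lie inside their envelopes. For $N^*$ large, $\Pr(\mathcal E)\ge1-1/(3N')$. On $\mathcal E$, the midpoint of $\hat u$ and $u_\theta$ belongs to $\mathcal F_{m+1}$. Thus,

$$\tfrac14\|\hat u-u_\theta\|_\theta^2=J_\theta\Big(\frac{\hat u+u_\theta}2\Big)-\frac{J_\theta(\hat u)+J_\theta(u_\theta)}2\le G_\theta(\mathcal F_{m+1})-G_\theta(\mathcal F_m)+3\xi\le4\xi,$$

so $\|\hat u-u_\theta\|_\theta\le\tau_*/2$. Define

$$F_{j,v,w}(\theta)=E_\theta[1_{\{X_j=v\}}\,w\,(V-u_\theta)].$$

For $N^*$ large, on $\mathcal E$, every average in line 6 is within $\tau_*/2+(1+B')/N^*\le\tau_*$ of the corresponding $F_{j,v,w}(\theta)$. Note that this holds simultaneously for all j, v and w.

We now define the envelope. Let $\bar C'_a$ consist of the $X_j\in\bar C_a$ for which $|F_{j,v,w}|>\tau_a$ somewhere in $[0,\Lambda]^{kq}$, for some v and $w\in\mathcal W(\bar P_a,d)$. These sets are fixed and nested. On $\mathcal E$, a feature in $C'_a$ has $|F_{j,v,w}(\theta)|>2\tau_a-\tau_*\ge\tau_a$ for some such v and w, and so it belongs to $\bar C'_a$. This proves (C1).

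For (C2), let $a<N'$ and $X_j\in\bar C'_a$, with fixed witnesses v and w. By Theorem 1, $|F_{j,v,w}(\theta)|>3\tau_{a+1}$ except with probability $1/(3N')$. Moreover, $X_j\in C_{a+1}$ and $w\in\mathcal W(P_{a+1},d)$ except with probability $(d+1)/N^*\le1/(3N')$. If these events and $\mathcal E$ occur, then $X_j\in C'_{a+1}$. This proves (C2).

Finally, let $X_i\in S$ lie in $\bar C_1\setminus\bar C'_1$. Then, $|F_{i,v,w}|\le\tau_1$ throughout $[0,\Lambda]^{kq}$ for all v and $w\in\mathcal W(\bar P_1,d)$. By Equation 4, Theorem 2 applies with the functions $u_{\theta'}\in\mathcal F_{m^*}$. □

The order of the constants matters in the theorem above. The numbers $m^*$ and $B'$ are chosen before $N^*$, and $N^*$ may be increased freely.

A *phase* consists of L rounds with the same P, d, B and ε. The first round has $C=(X,\ldots,X)$. Each chain $C'$ produced in round $\ell<L$ is passed to its own copy of round $\ell+1$. Each copy of round ℓ draws its own set H, which contains every feature independently with probability

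$$\pi_\ell=n^{\ell/L-1}.$$

Thus, $H=X$ in round L. The phase returns the list of all pairs $(P',B')$ emitted in line 2. The randomness of the sets H matters only for the running time, so we treat them as fixed until we bound it.

**Theorem 5:** For all d, B, ε, L and every function $\nu:[1,\infty)\to\{2,3,\ldots\}$, the constants of a phase can be chosen so that the following holds for some constant N, which is at least $\nu(B')$ for every $B'$ emitted. If the input is N-accurate and P is N-coherent then, for each $X_i\in S$, the pair $(P',B')$ at some fixed position of the list satisfies:

- $P'$ is $\nu(B')$-coherent, $\bar P_2\subseteq\bar P'_1$ and $B'\ge B$.
- $\mathcal F(\bar P'_1,d+1,B')$ ε-replaces $X_i$ over $\mathcal F(\bar P_1,d,B)$.

*Proof:* We choose the constants from the last round to the first. Let $N_L=2$. Given $N_\ell$, apply Theorem 4 with $N'=N_\ell$ to obtain the constants of round ℓ, among them $m^*_\ell$, $B'_\ell$ and $N^*_\ell$. Let

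$$N_{\ell-1}=\max\{N^*_\ell,\;2(m^*_\ell+\nu(B'_\ell))\},\qquad N=N_0.$$

The initial chain $C^0=(X,\ldots,X)$ is $N_0$-coherent and is its own envelope. Following in each round the value of m given by Theorem 4(b), we obtain $N_\ell$-coherent chains $C^\ell$ for $\ell=1,\ldots,L$. By Theorem 4(a), $C^L_2$ is always empty. Then, (C2) forces $\bar C^L_1$ to be empty.

Consequently, $X_i\in\bar C^{\ell-1}_1\setminus\bar C^\ell_1$ for some ℓ. Consider the pair emitted in that round. Its chain is a tail of Q, with $\bar P'_1=\bar Q_{m^*_\ell}\supseteq\bar P_2$, and it is $\nu(B'_\ell)$-coherent by the choice of $N_{\ell-1}$. Theorem 4(b) gives the replacement. □

Discarding candidates during a forward search is known as early dropping [2]. Keeping only the candidates that violate the solution computed on a random subset goes back to Clarkson [5]. The pigeonhole step behind Equation 5, and the use of a growth function ν, are modeled on the strong regularity lemma [1].

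## 4 On the k-Optimal Problem

In this section, we prove the main result. After k phases, every feature of S can be replaced, which gives a guarantee for the squared loss. This does not yet give one for the Bayes risk. We would like to boost, but the next target would depend on the previous fit and hence on θ, whereas Section 3 requires a fixed target. The theorem below removes this obstacle: The fit can be made arbitrarily close to a fixed function.

**Theorem 6:** For every $\zeta\in(0,1)$, there are a constant N and a procedure with the following properties. The procedure returns a list of constant length. Each entry is a function with values in [−1, 1] that depends on a constant number of features. If the input is N-accurate and the sets H are fixed, then there are a fixed function $u^*$ with values in [−1, 1] and a fixed position in the list such that the entry $\hat u$ at that position satisfies

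$$\Pr(\|\hat u-u^*\|_0>\zeta)\le\zeta,\qquad J_0(u^*)\ge E_0\big[E_0[V|S]^2\big].$$

*Proof:* Let

$$\varepsilon=\frac{\zeta^2}{\rho(k+4+\rho)},\qquad D=(k+1)\lceil1/\varepsilon\rceil,\qquad L=\lceil2D/\beta\rceil.$$

The procedure builds a tree of depth D. Each node holds a pair (P, B). The root holds the chain of empty sets and $B=1$. A node of depth $d<D$ runs a phase with parameters d, B, ε and L, and its children hold the pairs returned. Every node of depth d also computes $\mathrm{Fit}(P_2,d,B,\varepsilon)$. The procedure returns these fits, clipped to [−1, 1].

The growth functions are defined from the leaves upwards. Let $\nu_d(B)$ be at least the constant of Theorem 3(b) with parameters $m=1$, $B'=B$, $\xi=\varepsilon$ and $\eta=\zeta$. If $d<D$, let it also be at least the constant of Theorem 5 for a phase that uses $\nu=\nu_{d+1}$. Let $N=\nu_0(1)$, which is at least every value used in the tree.

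Divide the D levels into blocks of $k+1$. Using Theorem 5, choose a fixed path from the root such that the first k phases of each block replace the k features of S in turn. The last phase of each block replaces any one of them. Let $(P^d,B^d)$ be the pair at depth d on this path, and let $\mathcal F_d=\mathcal F(\bar P^d_1,d,B^d)$. These classes are nested. If a block starts at depth d, then k replacements give

$$G_\theta(\mathcal F_{d+k})\ge G_\theta(\mathcal F_d,S)-k\varepsilon\quad\text{for all }\theta\in\Theta.\tag{6}$$

There are $\lceil1/\varepsilon\rceil$ blocks, so one of them has $G_0(\mathcal F_{d+k+1},S)-G_0(\mathcal F_d,S)\le\varepsilon$. This difference is a sum over the cells of S of a probability times a nonnegative number that does not depend on the tilt. Therefore,

$$G_\theta(\mathcal F_{d+k+1},S)-G_\theta(\mathcal F_d,S)\le\rho\varepsilon\quad\text{for all }\theta\in\Theta.\tag{7}$$

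Let $u^*$ maximize $J_0$ over the convex set $\mathcal F^S_{d+k+1}$. It is optimal on each cell of S separately, and so it also maximizes $J_\theta$ over this set for every θ. Let $\hat u$ be the fit at depth $d+k$ on the path. By Theorem 3(b), with probability at least $1-\zeta$, we have $\hat u\in\mathcal F_{d+k+1}$ and $J_\theta(\hat u)\ge G_\theta(\mathcal F_{d+k})-4\varepsilon$. In that case, Equation 1, the optimality of $u^*$ and Equations 6 and 7 give

$$\|\hat u-u^*\|_\theta^2\le J_\theta(u^*)-J_\theta(\hat u)\le(k+4+\rho)\varepsilon.$$

Hence, $\|\hat u-u^*\|_0\le\zeta$. The class $\mathcal F_0$ consists of the constants in [−1, 1], so $J_0(u^*)\ge G_0(\mathcal F_0,S)=E_0[E_0[V|S]^2]$. Finally, clipping both functions to [−1, 1] does not increase their distance and does not decrease $J_0(u^*)$. □

**Theorem 7:** For all integers $k\ge1$ and $q\ge2$ and all $\sigma,\varepsilon,\eta,\beta\in(0,1]$, there are a constant K and a randomized algorithm with the following property. Let p be any distribution over (X, Y), let S be any set of k features, and let θ be a random tilt of width σ. From at most $K\log n$ instances of $p_\theta$, the algorithm computes in time at most $Kn^{1+\beta}$ a set T of at most K features such that

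$$\Pr\big(R_\theta(T)\le R_\theta(S)+\varepsilon\big)\ge1-\eta.$$

The probability is over the tilt, the instances and the algorithm. The result also holds if the coordinates of θ outside S are set to arbitrary values in advance.

*Proof:* Let Δ be the probability simplex in $\mathbb R^q$, with vertices $e_y$, and let Π be the Euclidean projection onto Δ. Let

$$\alpha=\frac{\varepsilon}{(q+2)\rho+1},\qquad t_0=\lceil\alpha^{-2}\rceil,\qquad\psi(z)=\Pi(z/\alpha).$$

The map ψ is $1/\alpha$-Lipschitz. Since $\psi(z)$ maximizes $\langle z,z'\rangle-\alpha|z'|^2/2$ over $z'\in\Delta$, we have $\langle z,\psi(z)\rangle\ge\max_yz_y-\alpha$.

A *predictor* φ maps the states of X into Δ. A *test* χ is either ψ or one of the q constant maps $z\mapsto e_y$. Let

$$V_{\phi,\chi}=\langle e_Y-\phi(X),\chi(\phi(X))\rangle\in[-1,1].$$

The algorithm grows a tree of predictors of depth $t_0$, starting from the uniform predictor. It draws one fresh sample for each depth. For each predictor $\hat\phi$ at depth $t<t_0$ and each test χ, it labels the sample by $V_{\hat\phi,\chi}$ and runs the procedure of Theorem 6 with $\zeta=\zeta_{t+1}/2$. The numbers $\zeta_t$ are specified below. Each function $\hat u$ returned yields a child

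$$\Pi\big(\hat\phi+\hat u\,\chi(\hat\phi)\big).$$

The output T consists of all the features on which the functions $\hat u$ depend. Its size is bounded by a constant.

We choose the accuracies backwards. Let $\zeta_{t_0}=\min\{\alpha^2,\eta/2\}$. Given $\zeta_{t+1}$, let N be the constant of Theorem 6 for $\zeta_{t+1}/2$, and let

$$\zeta_t=\min\Big\{\frac{\zeta_{t+1}}{2(1+1/\alpha)},\ \frac1{2N\rho(1+2/\alpha)}\Big\}.$$

By Hoeffding's inequality, a sample of size $O(\log n)$ at depth t suffices for the following. With probability at least $1-1/(2N)$, the averages of w and of $V_{\hat\phi,\chi}w$ are within $1/(2N)$ of their expectations under $p_\theta$, for all terms w of order at most N. This holds for any given node, conditionally on θ and the earlier samples.

We now prove correctness, conditioning on all the sets H. We construct fixed predictors $\phi_t$ and a fixed path of nodes $\hat\phi_t$ such that

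$$\Pr(\|\hat\phi_t-\phi_t\|_0>\zeta_t)\le\zeta_t.\tag{8}$$

Both sequences start at the uniform predictor. We stop at t if

$$E_0\big[E_0[V_{\phi_t,\chi}|S]^2\big]\le\alpha^2\quad\text{for every test }\chi.\tag{9}$$

Otherwise, take a test χ that violates this, and let $V=V_{\phi_t,\chi}$. Pointwise, $|V_{\hat\phi_t,\chi}-V|\le(1+2/\alpha)|\hat\phi_t-\phi_t|$. By Equation 8 and the choice of $\zeta_t$, the input used at the node $\hat\phi_t$ is N-accurate for the fixed target V.

Theorem 6 provides a fixed $u^*$ and a fixed position. Let $\hat\phi_{t+1}$ be the child at that position, and let $\phi_{t+1}=\Pi(\phi_t+u^*\chi(\phi_t))$. Pointwise,

$$|\hat\phi_{t+1}-\phi_{t+1}|\le(1+1/\alpha)|\hat\phi_t-\phi_t|+|\hat u-u^*|,$$

so Equation 8 holds for $t+1$. Moreover, Π is a contraction that fixes $e_Y$, and $|\chi|\le1$. Therefore,

$$E_0|e_Y-\phi_{t+1}|^2\le E_0|e_Y-\phi_t|^2-J_0(u^*)<E_0|e_Y-\phi_t|^2-\alpha^2.$$

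This quantity starts below 1. Hence, the construction stops at some $t<t_0$. Write $\phi=\phi_t$ and $\hat\phi=\hat\phi_t$.

By Equation 9, $|E_\theta[f(S)V_{\phi,\chi}]|\le\rho\alpha$ for every test χ, every $\theta\in\Theta$ and every function f with $|f|\le1$. Let g be a Bayes classifier over S. Using first the q constant tests with $f=1_{\{g(S)=y\}}$, and then the test ψ with $f=1$, we obtain

$$\begin{aligned}1-R_\theta(S)&=\sum_yE_\theta[1_{\{g(S)=y\}}1_{\{Y=y\}}]\le E_\theta[\max_y\phi_y]+q\rho\alpha\\&\le E_\theta\langle\phi,\psi(\phi)\rangle+(q\rho+1)\alpha\\&\le E_\theta\langle e_Y,\psi(\phi)\rangle+(q\rho+\rho+1)\alpha.\end{aligned}$$

By Equation 8, with probability at least $1-\eta/2$, replacing φ by $\hat\phi$ changes the last expectation by at most $\rho\zeta_t/\alpha\le\rho\alpha$. Since $\psi(\hat\phi)$ defines a randomized classifier over T, we have $E_\theta\langle e_Y,\psi(\hat\phi)\rangle\le1-R_\theta(T)$. Consequently, $R_\theta(T)\le R_\theta(S)+\varepsilon$.

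It remains to bound the running time. The total number of rounds executed is a constant. Consider a copy of round ℓ, and condition on its input and on the chains P and C. Its set H is independent of these.

The function $\hat u$ in line 4 is determined by a sequence of O(1) signed terms of bounded order, so it has $n^{O(1)}$ possible values. Each value determines the set $C'_{N'}$ without reference to H. A set of more than $c\log n/\pi_\ell$ features misses H with probability at most $n^{-c}$. The set actually produced does miss H, by Theorem 4(a). Thus, by a union bound, it has size $O(\log n/\pi_\ell)$ except with an arbitrarily small constant probability.

The candidates entering round ℓ therefore number $O(\log n/\pi_{\ell-1})$, which also holds for $\ell=1$ since $\pi_0=1/n$. By Markov's inequality, $O(n^{1/L}\log n)$ of them lie in H, again except with an arbitrarily small constant probability. So, with probability at least $1-\eta/2$, all the sets $P_a$ and $Q_m$ have size $O(n^{1/L}\log n)$, where L is the value used in the respective call of Theorem 6.

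A fit or a round then scans $O(n\,(n^{1/L}\log n)^D)$ terms on $O(\log n)$ instances a constant number of times. As $D/L\le\beta/2$, the total time is $O(n^{1+\beta})$. If this bound is exceeded, the algorithm halts and returns the empty set. □

The theorem above extends a line of work on learning functions of few variables, or juntas. That random biases expose the relevant variables among independent features was observed in [14]. Kalai and Teng [12] learned decision trees under perturbed product distributions. They asked whether this can be done for arbitrary labels and, with a different perturbation, for arbitrary feature distributions. The first question was answered for product distributions in [11]. Chandrasekaran and Klivans [4] learned juntas under Markov random fields with a perturbed external field, which is a random tilt, by first learning the graph of the field. Without perturbation, polynomial regression handles arbitrary labels under rapidly mixing models [3], with an exponent of n that grows with the degree required.

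For constant k, Theorem 7 allows arbitrary labels and arbitrary feature distributions at the same time, with an exponent arbitrarily close to 1. The results in [4], [11] and [12] remain stronger in their dependence on k, since they cover k of order $\log n$. The boosting step follows the construction of calibrated and multiaccurate predictors in [7], [8]. The conclusion of Theorem 6 resembles replicability [9], here across tilts rather than across samples.

## 5 On the Minimal-Optimal Problem

Assume that $p(x)>0$ and that $p(Y|x)$ has a single maximum $g^*(x)$ for all x. Then, the minimal-optimal subset $S^*$ is unique and consists exactly of the features on which $g^*$ depends [15, Theorems 2, 4 and 6]. A tilt preserves both assumptions and $g^*$, and hence $S^*$. The theorem below uses quantitative versions of the two assumptions. Its margin condition is that of Massart noise [13].

**Theorem 8:** Let k, q, σ, η, β and $\gamma,\delta\in(0,1)$ be constants. Let p satisfy:

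- $p(x)>0$ for all x, and $|S^*|\le k$.
- $p(g^*(x)|x)-p(y|x)\ge\gamma$ for all x and all $y\ne g^*(x)$.
- $p(x_i|\neg x_i)\ge\delta$ for all x and all $X_i\in S^*$.

After a random tilt of width σ, an algorithm that depends only on the constants returns $S^*$ with probability at least $1-\eta$, using $O(\log n)$ instances and $O(n^{1+\beta})$ time.

*Proof:* Under $p_\theta$, the conditional probabilities in the third assumption are at least $\delta'=\delta e^{-\sigma}$. Let $\Gamma=\gamma\delta'^k$. If $S^*\subseteq U$, then $R_\theta(U)=R_\theta(X)$. We claim that, otherwise, $R_\theta(U)\ge R_\theta(X)+\Gamma$.

To see this, let $X_i\in S^*\setminus U$. On some cell of $S^*\setminus X_i$, the classifier $g^*$ is a nonconstant function of $X_i$. By the chain rule, this cell has probability at least $\delta'^{k-1}$. Given any state of $\neg X_i$ in the cell, a classifier over U disagrees with $g^*$ for at least one value of $X_i$, and so with probability at least $\delta'$. Each disagreement costs at least γ. This proves the claim.

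Apply Theorem 7 with $\varepsilon=\Gamma/2$ and failure probability $\eta/2$, taking for S any k features that include $S^*$. By the claim, $S^*\subseteq T$ when the algorithm succeeds. Since $|T|\le K$, a fresh sample of constant size estimates the Bayes risks of T and of all the sets $T\setminus X_i$ with error less than $\Gamma/4$, except with probability $\eta/2$. Return the features $X_i\in T$ whose removal increases the estimate by more than $\Gamma/2$. By the claim, these are exactly the features of $S^*$. □

The last step of the proof is the one-shot method of [15], applied to O(1) features instead of n. Note that k bounds $|S^*|$ and not the size of the Markov boundary. The posterior distribution of the class may depend on all n features in an arbitrary way, as long as the margin holds. Thus, Theorem 8 is not a consequence of guarantees for learning the Markov boundary, e.g. [2], [16], nor of guarantees for labels whose distribution depends on k features.

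## 6 The Method in Practice

The method runs forward, in the sense that it starts with no features and only fits models over a vanishing fraction of them. Its dependence on n is close to optimal. Order $\log n$ instances are needed even to identify one relevant feature among n independent ones, and every feature must be read. The tilt cannot be dropped without a breakthrough on sparse noisy parities.

The example below shows that the tilt alone does not rescue a forward search guided by the Bayes risk.

**Example 1:** Let the features be independent uniform bits, and let S be a uniformly random set of k of them. Let $p(Y=1|x)=0.6$ if all the features in S equal 1, and 0.1 otherwise. The assumptions of Theorem 8 hold with $S^*=S$. After a tilt of width at most 1, each feature equals 1 with probability less than 3/4. If U does not contain S, then $p_\theta(Y=1|U)<0.1+0.5\cdot3/4<1/2$. Thus, all such U have the same Bayes risk $p_\theta(Y=1)$, whose distribution does not depend on S. A search that only sees the Bayes risks of subsets of size at most K therefore needs order $\binom nk/\binom Kk$ evaluations to find a superset of S with constant probability.

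Theorem 7 has three limitations. First, its constants come from a compactness argument and several nested recursions. We give no explicit bound on them, and the method is not meant to be run as stated. Second, T may contain more than k features. Third, S is chosen before the tilt. We do not prove that T competes with all the subsets of size k simultaneously, and hence with one chosen after seeing θ. The last two limitations do not affect Theorem 8, because the tilt does not change $S^*$ and the surplus features are removed.

## 7 Conclusions

We have studied discrete feature selection after a random tilt, with k, the sample spaces, the width of the tilt and the accuracy held constant. We have proved the following results:

- For every joint distribution, $O(\log n)$ instances and $O(n^{1+\beta})$ time suffice to select O(1) features whose Bayes risk is at most ε above that of any k features chosen before the tilt.
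- Under quantitative positivity and margin assumptions, a minimal-optimal subset of size at most k is recovered exactly at the same cost, whatever the size of the Markov boundary.

In this setting, the exponent of n need not grow with k, however the features depend on each other and on the class. It remains open whether one can compete with the best subset chosen after the tilt, whether exactly k features suffice, and how small the constants can be made.
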